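# Lower Bounds for Local Approximation Methods in Nonconvex Separable Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Kao and Meyer used local secant approximations in place of the fine grid of classical separable programming, and suggested that their optimality conditions might extend to nonconvex problems. We show that without convexity nearly all of the saving in function evaluations is lost in the worst case. The feasible set is a known closed convex subset of $[-1,1]^n$, the terms of the objective have 1-Lipschitz derivatives, and a point is sought whose first-order (Frank–Wolfe) gap is at most $n\varepsilon$. For every $n\ge106$ we give a system of linear equations, independent of $\varepsilon$, on which every deterministic method needs $\Omega(n\varepsilon^{-1/2}/\log^2(1/\varepsilon))$ evaluations of the terms, even if derivatives are supplied. Apart from the logarithms, this is the size of the uniform grid that yields a *global* optimum to within $n\varepsilon$. A secant method that solves its nonconvex subproblems globally needs at most $30n\varepsilon^{-1/2}$ values, so the exponent is exact. For every $\eta>0$ we also give a fixed linear system, of size depending on $\eta$, on which randomized methods need $\varepsilon^{-1/2+\eta}$ evaluations for all small $\varepsilon$.

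## 1. Introduction

We consider separable programs

$$\min_x\ f(x)=\sum_{i=1}^n f_i(x_i)\qquad\text{s.t. } x\in S\equiv C\cap[-1,1]^n. \tag{1.1}$$

Here $C$ is closed and convex, $S$ is non-empty, and each $f_i'$ is Lipschitz with constant 1. The terms $f_i$ need not be convex. For $x\in S$ let

$$\operatorname{gap}(x)=\max_{y\in S}\ \nabla f(x)^T(x-y).$$

For $0<\varepsilon\le1$, we call $x$ **$\varepsilon$-stationary** if $\operatorname{gap}(x)\le n\varepsilon$. Every local minimizer is $\varepsilon$-stationary. For convex $f$, an $\varepsilon$-stationary point is optimal to within $n\varepsilon$.

A method is given $S$ and $\varepsilon$ and may do unlimited computation. It learns about $f$ through **evaluations**, each of one term at one point. In the lower bounds an evaluation returns the value and all derivatives of the term. The upper bound uses values only.

For convex terms, [Kao and Meyer (1979)] solve (1.1) through subproblems with only three grid points per variable. They conclude by suggesting that their secant optimality conditions extend to local optima of nonconvex problems. Since local optima are easy to find in one variable, one might hope that such an extension would again need far fewer values than a global grid. We show that it cannot, even for a fixed number of variables and fixed linear constraints.

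Section 2 discusses earlier work, relates the secant conditions to stationarity, and proves the upper bound. Section 3 proves a lower bound for deterministic methods that matches it within a factor $O(\log^2(1/\varepsilon))$ when $n\ge106$. Section 4 shows that no smaller exponent holds for all $n$, even with randomization. Open questions follow, and the analytic part of the construction is in the Appendix.

## 2. Global and Local Approximation without Convexity

The classical approach interpolates each term on a fixed grid ([Charnes and Lemke (1954)], [Miller (1963)]). On a segment of length $h$ the interpolation error is at most $h^2/8$. With $\lceil\varepsilon^{-1/2}\rceil$ equal segments per variable, a global minimizer of the interpolant is therefore optimal for (1.1) to within $n\varepsilon$.

For convex terms this grid is wasteful. Local grids were developed in [Meyer (1979)] and [Kao and Meyer (1979)]. Bounds logarithmic in the accuracy are given in [Hochbaum and Shanthikumar (1990)] and [Dong, et al (2022)]. In particular, for fixed $S$ and convex terms with $|f_i'|\le1$, an $\varepsilon$-stationary point can be found with $O(\log(1/\varepsilon))$ values. This follows from [Protasov (1996)], because an objective error of at most $n\varepsilon^2/8$ implies $\varepsilon$-stationarity.

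Without convexity, a logarithmic number of evaluations still suffices in one variable (see [Chewi, et al (2023)]). For a general smooth function on a square, the deterministic complexity has order $\varepsilon^{-1/2}$ ([Vavasis (1993)], [Hollender and Zampetakis (2023)]), and randomization saves at most a logarithmic factor [Bubeck and Mikulincer (2020)]. For higher dimensions see [Carmon, et al (2020)] and the recent preprints [arXiv:2612.32206] and [arXiv:2612.44190].

These lower bounds do not apply to (1.1), where one evaluation determines a term on a whole known hyperplane. Local search on a sum of two functions is hard in the communication model [Babichenko, et al (2019)], but those functions are not univariate. Finding Kuhn–Tucker points of quadratic programs is CLS-complete [Fearnley, et al (2024)], but that concerns computation with a known objective in growing dimension. We know of no earlier lower bound for finding stationary points of (1.1) that grows faster than $\log(1/\varepsilon)$.

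We first connect stationarity with the secant conditions. Let $\bar x\in S$ and $0<h\le1$. Let $\hat f$ interpolate each $f_i$ at $\max\{-1,\bar x_i-h\}$, $\bar x_i$ and $\min\{1,\bar x_i+h\}$. We say that $\bar x$ **passes the secant test of width $h$** if $f(\hat x)\ge f(\bar x)$ for some minimizer $\hat x$ of $\hat f$ over $\{x\in S:\|x-\bar x\|_\infty\le h\}$. The case $\hat x=\bar x$ is the condition of Kao and Meyer. The general case also uses the true value at $\hat x$, as they propose for nonconvex problems.

**Lemma 2.1:** A point that passes the secant test of width $h$ has gap at most $3nh/2$.

**Proof:** For $y\in S$, the point $x'=\bar x+\frac h2(y-\bar x)$ is feasible for the subproblem, on whose feasible set $|f-\hat f|\le nh^2/8$. Hence

$$f(\bar x)-\tfrac14nh^2\le f(\hat x)-\tfrac14nh^2\le f(x')\le f(\bar x)+\tfrac h2\nabla f(\bar x)^T(y-\bar x)+\tfrac12nh^2 .$$

Rearranging gives the bound. ▲

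Thus our lower bounds also apply to finding a point that passes the test with $h=2\varepsilon/3$.

The test does not establish local optimality. Let $f=(3x_2^2-x_1^2)/6$ and $C=\{x_1=2x_2\}$. With $\bar x=0$ we have $\hat f=h|x_2|/6$ on $S$, so the origin is the unique solution of every subproblem. It is nevertheless the strict *maximizer* of $f$ on $S$.

The following method finds a stationary point with a constant multiple of the classical grid. Its penalties come from the variational principle of [Ekeland (1974)]. Shrinking boxes with decreasing numbers of samples are also used in the planar methods cited above.

**Algorithm 1:**

(a) Let $x^0=0$, $r_k=4^{-k}$, $\varepsilon_k=2^{-k-2}\varepsilon$ and $K=\lceil\log_4(6/\varepsilon)\rceil$. Perform (b) and (c) for $k=0,\dots,K-1$, and return $x^K$.

(b) Let $B_k=\{x\in[-1,1]^n:\|x-x^k\|_\infty\le r_k\}$. Form the interpolant $\hat f$ on $B_k$ with $m_k=\lceil(32\cdot2^{-k}/\varepsilon)^{1/2}\rceil$ equal segments per variable.

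(c) Let $x^{k+1}$ be a global minimizer of $\hat f(x)+n\sum_{j=1}^k\varepsilon_j\|x-x^j\|_\infty$ over $S\cap B_k$.

**Theorem 2.1:** For every problem (1.1), Algorithm 1 returns an $\varepsilon$-stationary point and uses at most $30\varepsilon^{-1/2}$ values of each term.

**Proof:** The number of values is $\sum_k(m_k+1)\le20\varepsilon^{-1/2}+2K\le30\varepsilon^{-1/2}$.

Let $F_k(x)=f(x)+n\sum_{j=1}^k\varepsilon_j\|x-x^j\|_\infty$. We claim that $B_k$ contains every minimizer of $F_k$ over $S$. This is clear for $k=0$. If it holds for $k$, the interpolation bound gives

$$F_k(x^{k+1})-\min_SF_k\le nr_k^2/m_k^2\le n\varepsilon_{k+1}r_{k+1}. \tag{2.1}$$

Hence $F_{k+1}(x)>F_{k+1}(x^{k+1})$ for $x\in S\setminus B_{k+1}$, which proves the claim.

Let $x^*$ minimize $F_K$, so that $\|x^*-x^K\|_\infty\le r_K$. The penalty has Lipschitz constant at most $n\varepsilon/4$, so $\operatorname{gap}(x^*)\le n\varepsilon/2$. By (2.1) with $k=K-1$, we also have $f(x^K)-f(x^*)\le n\varepsilon r_K/4$. Therefore

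$$\operatorname{gap}(x^K)\le\operatorname{gap}(x^*)+\nabla f(x^*)^T(x^K-x^*)+2nr_K\le\tfrac12n\varepsilon+nr_K\left(\tfrac14\varepsilon+\tfrac12r_K+2\right)\le n\varepsilon.\ \text{▲}$$

## 3. A Lower Bound for Deterministic Methods

As in [Vavasis (1993)], we cut a long trench into a gentle slope. The floor of the trench descends against the slope, and only its end is stationary. The new difficulty is to build the trench from functions of one variable without exposing its course or creating other stationary points. We first reduce this to a simpler task.

Fix a $C^\infty$ function $\theta$ that is 0 on $(-\infty,0]$, is 1 on $[1,\infty)$, and has $\theta'>0$ on $(0,1)$. A **bump** of a box $[a,b]\subset\mathbb R^d$ is a product $\prod_ip_i(z_i)$ with $p_i=1$ on $[a_i,b_i]$. On each side of this interval, $p_i$ is either $\theta(1-t)$ or $\theta(1-\theta(t))$, where $t$ is the distance to the interval.

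A **chain of size $R$** is a sequence of boxes $[a^0,b^0],\dots,[a^T,b^T]$ such that $a^0=(-\infty,\dots,-\infty)$, all other corner coordinates lie in $[1-R,R-1]$, and

$$a^t+\mathbf 1\le a^{t+1}\le b^t\le b^{t+1}-\mathbf 1\qquad(0\le t<T). \tag{3.1}$$

Here $\mathbf 1$ is the vector of ones. The **end** of the chain is $b^T$. A **profile** of the chain is a sum of bumps, one for each box.

A **scheme** with $d$ inputs and $r$ gates is a list of non-zero integer linear forms $L_1,\dots,L_{r+1}$, where $L_j$ depends on $z\in\mathbb R^d$ and $w_1,\dots,w_{j-1}$. Given univariate functions $g_1,\dots,g_r$, called **gates**, it sets $w_j=g_j(L_j)$ in order and **computes** $H(z)=L_{r+1}$. Two gates suffice to multiply two quantities in $[0,1]$, since $\alpha\beta=\psi(\alpha+\beta)-\psi(\alpha-\beta)$ for a smooth compactly supported $\psi$ equal to $t^2/4$ on $[-2,2]$.

Unknown data will be stored in special gates. Fix a $C^\infty$ function $\omega$ with compact support in $(-\frac12,\frac12)$, with $\omega=1$ on $[-\frac18,\frac18]$ and $\int\omega=0$. A **table** is a gate

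$$g(t)=\sum_mc_m\,\omega\big((t-t_m)/\Lambda\big),$$

where the width $\Lambda$ and the finitely many centers $t_m$ are known, and the centers are at least $\Lambda$ apart. The numbers $c_m$ are its **entries**.

**Theorem 3.1:** Fix a scheme with $d$ inputs and $r$ gates, and a number $\kappa$. There exist $c_0>0$ and an integer matrix $A$ with $n=d+4r+8$ columns for which the following holds with $C=\{x:Ax=0\}$. To every $R\ge2$ and all $C^\infty$ gates satisfying

$$|g_j|\le R/2,\qquad|g_j'|\le\kappa,\qquad|g_j''|\le\kappa \tag{3.2}$$

there correspond $C^\infty$ terms $f_i$, with $|f_i'|,|f_i''|\le1$ on $[-1,1]$, such that:

(i) If the scheme computes a profile of a chain of size $R$ with end $b$, then every $x\in S$ with $\operatorname{gap}(x)\le c_0/R^2$ satisfies $b\le2R(x_1,\dots,x_d)\le b+\mathbf 1$.

(ii) Each term depends only on $R$ and at most one gate. If that gate is a table, an evaluation depends on at most one entry, whose index is determined by the term and the point.

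**Proof:** See Appendix. ▲

The proof replaces each equation $w_j=g_j(L_j)$ by a penalty made of three univariate functions of linear forms. At a nearly stationary point the equations nearly hold, and the penalties transmit forces by the chain rule, with secant slopes in place of derivatives. Penalties that simulate a circuit and its derivatives appear in [Fearnley, et al (2024)]. Here the gates are unknown smooth functions, and a constant error in each gate must be tolerated although the slope of the trench is only of order $1/R$.

We now choose the chains. Let $M=2^J$ with $J$ large, $P=32J$ and $R=PM$. Call $0,\dots,M-1$ **nodes**. A **route** is an increasing sequence of nodes whose consecutive differences are powers of two (including $2^0$).

To a route starting at 0 we assign a chain in $\mathbb R^2$. Its first box is $(-\inf ty,3]\times(-\infty,0]$. Each step $l\to m$ of the route adds the two boxes

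$$[Pl,Pm]\times[Pl-3,Pl+3]\quad\text{and}\quad[Pm-3,Pm+3]\times[Pl,Pm]. \tag{3.3}$$

Comparing consecutive corners verifies (3.1). If the route stops at $m$, the end of the chain is $(Pm+3,Pm)$.

For each step $l\to m=l+2^\sigma$ put $\alpha_l=\beta_m=\sigma+1$, and let all other $\alpha_l,\beta_m$ be 0. Let $\alpha(\cdot)$ and $\beta(\cdot)$ be the tables with these entries, centers $0,P,\dots,(M-1)P$, and width $P$. Define the known gates

$$p(t)=\sum_{m\in\mathbb Z}\theta(4-|t-Pm|),\qquad q(t)=\sum_{i=0}^{J-1}\theta(t-2^iP).$$

Let $\pi$ be the $P$-periodic repetition of a fixed smooth function that is supported in $[-5,5]$ and equals $t$ on $[-4,4]$. With $u=z_1-z_2+\pi(z_2)$ and $u'=z_1-z_2-\pi(z_1)$, set

$$\begin{aligned}H(z)={}&\theta(4-z_1)\,\theta(1-z_2)+p(z_2)\,\theta(1+u)\,\theta\big(\alpha(z_2)-q(u)\big)\\&+p(z_1)\,\theta(1+u')\,\theta\big(\beta(z_1)-q(u')\big).\end{aligned}\tag{3.4}$$

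This is a profile of the chain. The first summand is a bump of the first box. If $p(z_2)\ne0$, then $|z_2-Pl|<4$ for an integer $l$, so $u=z_1-Pl$ and $\alpha(z_2)=\alpha_l$. The factor $\theta(\alpha_l-q(u))$ vanishes if $\alpha_l=0$. If $\alpha_l=\sigma+1$, it equals 1 for $u\le2^\sigma P$ and $\theta(1-\theta(t))$ for $u=2^\sigma P+t$, $t>0$. Thus the second summand supplies the horizontal boxes in (3.3). The third supplies the vertical ones in the same way, with $u'=Pm-z_2$.

Formula (3.4) has 14 univariate operations and 5 multiplications, so it is a fixed scheme with 24 gates. Since the entries are at most $J\le P$, condition (3.2) holds for large $J$ with $\kappa$ independent of $J$. Theorem 3.1 therefore gives a single feasible set in $\mathbb R^{106}$. An evaluation tells at most how the route enters and leaves one node, whereas a point with small gap identifies the last node.

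To keep the last node hidden, we must be able to extend the route past the nodes already inspected. The argument adapts the low-density vertices of [Erdős, Graham and Szemerédi (1975)] to an adversary like that of [Llewellyn, et al (1989)]. Call a node $m$ **free** for a set $Q$ of nodes if

$$|Q\cap(m-2^i,m+2^i)|\le2^i/(4J)\qquad(i=0,\dots,J).$$

A free node is not in $Q$. Enlarging $Q$ never creates free nodes.

**Lemma 3.1:** At most $16J|Q|$ nodes are not free. Any two free nodes are joined by a route that avoids $Q$.

**Proof:** Each node that is not free lies in an integer interval $I$ with $|I|\le8J|Q\cap I|$. A minimal subfamily of these intervals with the same union covers no point more than twice. This gives the first assertion.

Let $m<m'$ be free, and choose $k\le J$ with $2^{k-1}\le m'-m<2^k$. For $0\le t<2^k$, go from $m$ to $m+t$ through the points $m+(t\bmod2^i)$, $i=1,\dots,k$, omitting repetitions. For each $i$, at most $2^k/(4J)$ values of $t$ put the $i$th point in $Q$. So at most $2^{k-2}$ destinations are blocked.

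Likewise, at most $2^{k-2}$ starting points $m'-t$ are blocked on the way to $m'$ through the points $m'-(t\bmod2^i)$. The interval $[m,m']$ has more than $2^{k-1}$ nodes, so one of them is blocked in neither sense. Joining its two routes proves the second assertion. ▲

**Theorem 3.2:** There are absolute constants $c,\varepsilon_0>0$ with the following property. For every $n\ge106$ there is an integer matrix $A$ such that, for $C=\{x:Ax=0\}$ and every $0<\varepsilon\le\varepsilon_0$, any deterministic method that finds an $\varepsilon$-stationary point of (1.1) needs at least

$$\frac{c\,n\,\varepsilon^{-1/2}}{\log^2(1/\varepsilon)}$$

evaluations in the worst case. This holds even for $C^\infty$ terms with $|f_i'|,|f_i''|\le1$.

**Proof:** Consider first one copy of the 106-variable problem. We maintain the set $Q$ of inspected nodes and a route from 0 to the least free node. Initially $Q$ is empty and the route consists of the node 0.

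Suppose that an evaluation concerns the node $m$. The least node that is free for $Q\cup\{m\}$ is also free for $Q$. By Lemma 3.1 we can extend the route to it, if necessary, while avoiding $Q$. No entry at a node of $Q$ changes, so all earlier answers remain true. We then add $m$ to $Q$ and answer according to the current route.

After at most $M/(32J)$ evaluations, at least $M/2\ge2$ nodes are still free. The route may now be left as it is, or extended to another free node. Both choices agree with all the answers. By Theorem 3.1(i), any proposed point has gap greater than $c_0/R^2$ for at least one of them.

For general $n$, take the product of $N=\lfloor n/106\rfloor$ copies, and give the remaining variables zero terms and no equations. The gap is the sum of the gaps of the copies. Answer separately in each copy, and freeze its route if it is about to receive more than $M/(32J)$ evaluations.

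If the total number of evaluations is at most $NM/(64J)$, at least $N/2$ copies are not frozen. We can then make the gap of the output exceed $Nc_0/(2R^2)\ge nc_0/(424R^2)$. Take the largest $J$ with $c_0/(424R^2)\ge\varepsilon$. Since $R=32J2^J$, the quantity $M/J$ has order $\varepsilon^{-1/2}/\log^2(1/\varepsilon)$. ▲

## 4. Extension to Randomized Methods

Random sampling can find a distant part of a long route. To prevent this, we share the information about each box among $d$ coordinates, so that any $d-1$ shares are uniformly random. This is the standard device of additive secret sharing. The chain follows a walk that is random on every scale, of the kind constructed in [Benjamini, et al (1998)] and [Häggström and Mossel (1998)]. Such walks were used for lower bounds in [Bubeck and Mikulincer (2020)].

**Theorem 4.1:** For every $\eta>0$ there are an $n$ and an integer matrix $A$ such that the following holds for $C=\{x:Ax=0\}$. The worst-case probability with which a randomized method finds an $\varepsilon$-stationary point of (1.1) in at most $\varepsilon^{-1/2+\eta}$ evaluations tends to 0 as $\varepsilon\to0$, uniformly over all methods.

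**Proof:** Fix $d\ge4$ with $2/(d+1)<\eta$. For large $J$ let

$$M=2^J,\quad T=M/2,\quad P=\lceil M^{1/d}\rceil,\quad R=2PM,\quad k=d(d+1).$$

*The scheme.* A **cell** is a pair $(i,m)$ with $1\le i\le d$ and $1\le m\le M$. Each cell has a label of $k$ digits from $\{0,\dots,P-1\}$. Call $v\in\{1,\dots,M\}^d$ **marked** if the labels of its cells $(i,v_i)$ add to zero, digit by digit, modulo $P$.

For each residue $\rho$ modulo 16, let $\alpha_{ij\rho}$ be the table of width $16P$ with centers $Pm$, where $m\equiv\rho$ and $1\le m\le M$. Its entry at $Pm$ is the $j$th digit of the label of $(i,m)$. Put

$$p_\rho(t)=\sum_{m\equiv\rho,\ 1\le m\le M}\theta(P+1-|t-Pm|),\qquad\chi(t)=\sum_{m\in\mathbb Z}\theta(2-4|t-Pm|),$$

$$H(z)=\prod_{i=1}^d\theta(P+1-z_i)+\sum_{\rho_1,\dots,\rho_d}\ \prod_{i=1}^dp_{\rho_i}(z_i)\prod_{j=1}^k\chi\Big(\sum_{i=1}^d\alpha_{ij\rho_i}(z_i)\Big).$$

This is a fixed scheme, and it satisfies (3.2) with $\kappa$ independent of $J$. Wherever $p_\rho\ne0$, the table $\alpha_{ij\rho}$ equals the entry at its nearest center. Hence $H$ is the sum of a bump of $(-\infty,P]^d$ and bumps of the boxes $[P(v-\mathbf 1),P(v+\mathbf 1)]$ for all marked $v$.

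*The walk.* For each $i$ and each dyadic interval $I\subset[0,M]$ of length $1,2,\dots,2^{J-1}$, take an independent variable $U_{i,I}$, uniform on $[0,1]$. For $t=0,\dots,T$ let

$$v_i(t)=\Big\lfloor t+\frac1J\sum_IU_{i,I}\,\big|I\cap[0,t]\big|\Big\rfloor .$$

Every increment of $v_i$ is 1 or 2.

Let $\mathcal F_t$ be generated by the $U_{i,I}$ whose intervals begin before $t$. It determines $v(0),\dots,v(t)$, and given $\mathcal F_t$ the $d$ coordinates of the walk are independent. For $1\le\tau\le T-t$, the interval $[t,t+\tau]$ contains one of the dyadic intervals with length at least $\tau/4$. Conditioning on all the variables except the one for this interval gives

$$\Pr\{v_i(t+\tau)=m\mid\mathcal F_t\}\le4J/\tau . \tag{4.1}$$

Choose the labels uniformly, subject to $v(1),\dots,v(T)$ being marked. These points have disjoint sets of cells. The labels of any other point are therefore independent and uniform. The probability that some other point is marked is at most $M^dP^{-k}\le1/M$. Outside this event, $H$ is a profile of a chain of size $R$ with end $P(v(T)+\mathbf 1)$.

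*The evaluations.* Let $\delta=M^{-3/d}/(8J)$. Fix the random choices of a method that makes at most $\delta T/2-d$ evaluations. By Theorem 3.1(ii), we may regard each evaluation as a request for the label of one cell.

If the output satisfies the inequalities of Theorem 3.1(i) for some $b=P(v+\mathbf 1)$ with $v\in\{1,\dots,M\}^d$, then $v$ is unique, and we append requests for its $d$ cells. It suffices to bound the probability that all the cells of $v(T)$ are requested.

At any stage, let $Q_i$ be the set of $m$ for which $(i,m)$ has been requested, including the current request. Call a time $t$ **clear** if

$$|Q_i\cap(v_i(t),v_i(t)+l]|\le\delta l\qquad\text{for all } i \text{ and all integers } l\ge1 .$$

For a given $i$, at most $|Q_i|/\delta$ values of $v_i(t)$ violate this. To see it, take the least violating value $m$ and its length $l$, discard $m,\dots,m+l-1$, and repeat. The resulting intervals $(m,m+l]$ are disjoint, and each contains more than $\delta l$ points of $Q_i$.

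Since each $v_i$ is injective, at most $T/2$ times are not clear. Thus the least clear time $t_\nu$ at the $\nu$th request satisfies $t_\nu<T$. It is non-decreasing in $\nu$.

The labels may be generated as they are requested. A new label is uniform unless its cell is the last unrequested cell of some $v(t)$, in which case it is forced. Consider a modified experiment, with the same supply of uniform labels, in which the forced value is used only if $t\le t_\nu$. Say that an **accident** occurs at request $\nu$ if all the cells of some $v(t)$ with $t>t_\nu$ have been requested. The two experiments agree until the first accident.

In the modified experiment, condition on the supply of uniform labels. The event that $t_\nu=t$ and that the $Q_i$ take specified values is determined by $v(0),\dots,v(t)$. On this event, $Q_i$ contains at most $2\delta\tau$ of the possible values of $v_i(t+\tau)$. By (4.1) and independence, the conditional probability that all the cells of $v(t+\tau)$ have been requested is at most $(8J\delta)^d=M^{-3}$.

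Summing over $\tau$ and $\nu$, an accident has probability at most $1/M$. Requesting all the cells of $v(T)$ entails an accident. So the method reaches a gap of at most $c_0/R^2$ with probability at most $2/M$. By averaging, the same bound holds for a randomized method on some fixed instance.

Finally, take the largest $J$ with $c_0/R^2\ge n\varepsilon$. Then $M^{1+1/d}$ has order $\varepsilon^{-1/2}$, and $\delta T/2-d$ has order $\varepsilon^{-1/2+2/(d+1)}/\log(1/\varepsilon)$. This exceeds $\varepsilon^{-1/2+\eta}$ for small $\varepsilon$. ▲

## 5. Directions for Further Research

Theorems 2.1 and 3.2 differ by two logarithmic factors. One comes from the density allowed in Lemma 3.1, and the other from the width needed to store an entry of size $J$. We do not know whether either is necessary.

No attempt was made to minimize the number 106. It would be interesting to know which constraint matrices permit a bound polynomial in $\log(1/\varepsilon)$. Our construction does not cover network constraints or the single equation $\sum_ix_i=0$.

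In Theorem 4.1 the number of variables grows as $\eta$ decreases. Randomization might therefore still lower the exponent slightly for each fixed $n$.

## Appendix

We first show that, on the walls of a chain, the gradient of a profile stays away from the multiples of $\mathbf 1$ except at the end. We then construct the separable program.

**Lemma A.1:** There is a $c_1>0$, depending only on $d$ and $\theta$, with the following property. Let $H$ be a profile of a chain of size $R$ with end $b$. If $\frac14\le H(z)\le\frac34$ and $z\notin[b,b+\mathbf 1]$, then there are indices $i,j$ with

$$z_i\le R,\qquad z_j\ge-R,\qquad\partial_iH(z)-\partial_jH(z)\ge c_1 .$$

**Proof:** Since $H(z)<1$, the point $z$ lies in no box. If bumps $t$ and $t'\ge t+2$ were both positive at $z$, then (3.1) would give

$$a^{t+1}\le a^{t'}-\mathbf 1<z<b^t+\mathbf 1\le b^{t+1},$$

placing $z$ in box $t+1$. So either one bump is positive or two consecutive ones are.

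*Case 1* (bumps $t$ and $t+1$ are positive). Then $a^t<z<b^{t+1}$. Bump $t$ has a negative partial derivative in the coordinates with $z_i>b_i^t$, and zero in the others. Bump $t+1$ has a positive partial derivative in the coordinates with $z_i<a_i^{t+1}$, and zero in the others. These two sets of coordinates are non-empty because $z$ is in neither box. They are disjoint because $a^{t+1}\le b^t$.

*Case 2* (only bump $t$ is positive). If all its partial derivatives were negative, then $b^t<z<b^t+\mathbf 1$. This is excluded by hypothesis for $t=T$, and puts $z$ in box $t+1$ otherwise. If all were positive, then $t\ge1$ and $a^t-\mathbf 1<z<a^t$, which puts $z$ in box $t-1$.

In both cases $\max_i\partial_iH\ge0\ge\min_j\partial_jH$, and the derivatives of different bumps do not cancel.

Some bump has its value in $[\frac18,\frac34]$. Its smallest factor lies in $[\frac18,(\frac34)^{1/d}]$, and the product of its other factors is at least $\frac18$. By compactness, the derivative of that smallest factor is bounded away from zero. Hence $\|\nabla H(z)\|_\infty\ge c_1$ for a suitable $c_1$.

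Take $i$ and $j$ to be the indices of the largest and smallest partial derivatives. We have $z\le R\mathbf 1$ since $H(z)>0$. If a bump with $t\ge1$ is positive, then also $z\ge-R\mathbf 1$. Otherwise all partial derivatives are non-positive, so $\partial_jH(z)<0$ and $z_j>b_j^0>-R$. ▲

**Proof of Theorem 3.1:**

Append the gate $g_{r+1}(t)=\varphi(t)\equiv\theta(3t-1)$, and denote the index $r+1$ by $*$. Enlarge $\kappa$ to an integer for which this gate also satisfies (3.2).

*The penalties.* For a gate $g$, let $\Phi$ be an antiderivative of $2\kappa g$. If $g$ is a table, take the antiderivative with compact support. The map $t\mapsto2\kappa t+g(t)$ is an increasing diffeomorphism of $\mathbb R$, so we may define a smooth function $\Psi$ by

$$\Psi(2\kappa t+g(t))=\Phi(t)+\tfrac12g(t)^2 .$$

Then $\Psi'(2\kappa t+g(t))=g(t)$ and $|\Psi''|\le1$. Put

$$E(u,w)=\tfrac12w^2+\Phi(u)-\Psi(2\kappa u+w).$$

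Given $(u,w)$, let $t$ solve $2\kappa t+g(t)=2\kappa u+w$, and let $e=w-g(t)=2\kappa(t-u)$. By the mean value theorem,

$$\partial_wE=e,\qquad\partial_uE=2\kappa\big(g(u)-g(t)\big)=-\sigma e,\qquad|w-g(u)|\le\tfrac32|e|, \tag{A.1}$$

where $\sigma=g'(\xi)$ for some $\xi$ with $|\xi-u|\le|e|$.

Let $\tau=z_1+\dots+z_d$. On the cube $[-2R,2R]^{d+r+1}$ define

$$F(z,w)=\sum_{j=1}^{r+1}E_j\big(L_j(z,w),w_j\big)+\mu\Big[\frac\tau R-w_*\Big(4d+1+\frac{2\tau}R\Big)\Big], \tag{A.2}$$

where $E_j$ is the penalty for $g_j$. The constant $\mu>0$ will be taken sufficiently small in terms of the scheme and $\kappa$. The constants implied by $O(\cdot)$ below depend only on the scheme and $\kappa$, and not on $\mu$ or $R$.

*The separable program.* Since $4w_*\tau=(\tau+w_*)^2-(\tau-w_*)^2$, the function $F$ is a sum of $3(r+1)+4$ univariate functions of fixed integer linear forms. On the cube, their first derivatives are $O(R)$ and their second derivatives are $O(1)$.

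Take $(z,w)/(2R)$ as the first $d+r+1$ variables, with zero terms. For each summand, with form $L$, add the variable $L(z,w)/(2R\|L\|_1)$. This makes $d+4r+8$ variables. They are related by homogeneous rational equations that do not involve $R$, and clearing denominators gives $A$. The set $S$ is exactly the image of the cube.

As terms take the summands divided by $K_0R^2$, with a constant $K_0$ large enough that $|f_i'|,|f_i''|\le1$. The gap of $f$ on $S$ is then the gap of $F$ on the cube divided by $K_0R^2$. Set $c_0=\mu^2/K_0$.

*Proof of (ii).* Only $\Phi$ and $\Psi$ depend on a gate. Let $g$ be a table, and let $I_m=[t_m-\Lambda/2,t_m+\Lambda/2]$. Since $\int\omega=0$, both $g$ and $\Phi$ vanish near the endpoints of these intervals and outside their union. On $I_m$ they depend only on $c_m$. The map $t\mapsto2\kappa t+g(t)$ carries $I_m$ onto $2\kappa I_m$, so the same statements hold for $\Psi$ and the intervals $2\kappa I_m$.

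*Proof of (i).* Suppose that the gap of $F$ at $(z,w)$ is at most $\mu^2$. Moving a single coordinate $\zeta$ by $R$ shows that

$$\partial_\zeta F\ge-\mu^2/R\ \text{ if }\zeta\le R,\qquad\partial_\zeta F\le\mu^2/R\ \text{ if }\zeta\ge-R. \tag{A.3}$$

Let $e_j,\sigma_j$ be the quantities in (A.1) for gate $j$. With $D=4d+1+2\tau/R\in[1,8d+1]$, we have

$$\partial_{w_*}F=e_*-\mu D,\qquad\partial_{w_j}F=e_j-\sum_{l>j}\sigma_le_l\,\frac{\partial L_l}{\partial w_j}\quad(j\le r).$$

We claim that

$$|\partial_{w_j}F|\le\mu^2/R\quad\text{and}\quad e_j=O(\mu)\qquad\text{for all } j. \tag{A.4}$$

Argue downward from $j=r+1$. At index $j$ we know that $\partial_{w_j}F=e_j+O(\mu)$. If $w_j>R$, then $e_j>R/2\ge1$ by (3.2), contradicting (A.3). Similarly $w_j<-R$ is impossible. So both parts of (A.3) apply, and (A.4) follows. In particular $e_*\ge\mu/2$.

Now argue upward. By (A.1), (A.4) and (3.2), each $w_j$ and each $L_j(z,w)$ is within $O(\mu)$ of its value in the exact computation at $z$. Each $\sigma_j$ is within $O(\mu)$ of the corresponding exact derivative. Thus

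$$w_*=\varphi(H(z))+O(\mu),\qquad\sigma_*=\varphi'\big(H(z)+O(\mu)\big),\qquad\lambda\equiv\sigma_*e_*\ge0. \tag{A.5}$$

Fix $i$, and let $\dot z$ be the $i$th unit vector. Define $\dot w_j=\sigma_jL_j(\dot z,\dot w)$ successively for $j\le r$, and put $\dot w_*=0$. Then $\dot w=O(1)$. Comparison with the chain rule gives

$$\gamma_i\equiv L_*(\dot z,\dot w)=\partial_iH(z)+O(\mu).$$

By (A.1), the first $r$ penalties have zero derivative in the direction $(\dot z,\dot w)$, and the last has derivative $-\lambda\gamma_i$. Differentiating (A.2) in this direction and using (A.4), we obtain

$$\partial_{z_i}F=-\lambda\gamma_i+\frac\mu R(1-2w_*)+O\Big(\frac{\mu^2}R\Big). \tag{A.6}$$

Assume that $z\notin[b,b+\mathbf 1]$. We reach a contradiction in each of three cases.

*Case 1* ($H(z)<\frac14$). By (A.5), $\lambda=0$ and $w_*=O(\mu)$. Hence $\partial_{z_i}F\ge\mu/(2R)$ for all $i$. Since $z$ is outside the first box, some $z_i$ exceeds $-R$. This contradicts (A.3).

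*Case 2* ($H(z)>\frac34$). Now $\lambda=0$ and $w_*=1+O(\mu)$, so $\partial_{z_i}F\le-\mu/(2R)$ for all $i$. Since $z\le R\mathbf 1$, this contradicts (A.3).

*Case 3* ($\frac14\le H(z)\le\frac34$). Take $i,j$ from Lemma A.1. By (A.3),

$$\partial_{z_i}F\ge-\mu^2/R,\qquad\partial_{z_j}F\le\mu^2/R. \tag{A.7}$$

Subtracting and using (A.6) gives $\lambda(\gamma_i-\gamma_j)\le O(\mu^2/R)$. Since $\gamma_i-\gamma_j\ge c_1/2$ and $\lambda\ge0$, it follows that $\lambda=O(\mu^2/R)$.

Substituting this into (A.6) and (A.7) gives $1-2w_*=O(\mu)$. By (A.5), $\varphi(H(z))=\frac12+O(\mu)$, so $\sigma_*$ is at least a constant $c_2>0$. Then $\lambda\ge c_2\mu/2$, which contradicts $\lambda=O(\mu^2/R)$ for small $\mu$.

Hence $z=2R(x_1,\dots,x_d)$ lies in $[b,b+\mathbf 1]$. ▲
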